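# A QUADRATIC LOWER BOUND FOR THE DIRECTED MINIMUM STEINER CYCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum Steiner cycle problem (SCP) asks for a cheapest simple cycle through given terminals of a weighted complete graph. Steinová gave a $(\beta^2+\beta)$-approximation for undirected graphs with the β-relaxed triangle inequality and left the directed case open. We show that, on directed graphs, the ratio has to grow at least quadratically. There is an absolute constant $\delta>0$ such that, for every fixed rational $\beta\ge1$, directed SCP with the β-relaxed triangle inequality is *NP*-hard to approximate within $1+\delta\beta^2$ when the number of terminals is a part of the input. This holds even if all vertices are terminals, that is, for the asymmetric TSP. The lower bounds previously known to us are linear in β. In contrast, known tools give the ratio $8\beta$ for undirected SCP.

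**Keywords:** Inapproximability, Steiner cycle, asymmetric TSP, relaxed triangle inequality

**Mathematics Subject Classification:** 68Q17, 68Q25, 68W25

## 1 INTRODUCTION

In the *traveling salesman problem* (TSP), a cycle has to visit every vertex of a weighted complete graph. In the *minimum Steiner cycle problem* (SCP), only the terminals are compulsory, and no vertex may be visited twice. Neither problem is approximable for arbitrary costs, unless $P=NP$. It is therefore common to assume the β-relaxed triangle inequality and to ask how the best approximation ratio grows with β.

For undirected TSP, the growth is linear. Andreae [3] obtained the ratio $\beta^2+\beta$, Mömke [13] the ratio $\frac34(\beta^2+\beta)$, and Bender and Chekuri [5] the ratio $4\beta$. Bender and Chekuri also proved a lower bound of $1+\Omega(\beta)$. Bounds of this form follow by replacing the cost 2 by $2\beta$ in hard instances with costs 1 and 2; see [11] and the recent paper [12] for such instances. This method cannot give more than $2\beta$, since every tour is then within that factor of the optimum.

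Steinová [15] extended the ratio $\beta^2+\beta$ to undirected SCP. She asked how well directed TSP and directed SCP can be approximated when $\beta>1$. For $\beta=1$, a constant ratio is now known [16]. For larger β, one has to control the length of shortcuts, a task that An, Kleinberg and Shmoys [2] studied for the bottleneck objective. We know of no earlier lower bound for directed TSP or directed SCP that is superlinear in β.

Our main result is that, unless $P=NP$, neither directed problem is approximable within $1+\delta\beta^2$. Here β is any fixed rational number with $\beta\ge 1$, the constant $\delta>0$ does not depend on β, and the number of terminals is unbounded. Hence, if Steinová's ratio extends to directed graphs, it is optimal there up to a constant factor. A lower bound of order $\beta^2$ persists even if the algorithm may omit a small constant fraction of the terminals. Our δ is tiny, and we do not exclude the ratio $\beta^2+\beta$ itself.

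The result follows from a gap theorem for unweighted graphs. It is *NP*-hard to distinguish Hamiltonian directed graphs from those in which every cyclic order of the vertices has a constant fraction of consecutive pairs at distance at least three. The constant fraction is essential, because for fixed β a sublinear number of such pairs has a negligible effect on the cost.

Section 2 fixes the notation, and Section 3 proves the lower bound. Section 4 shows that a linear ratio is attainable for undirected SCP, which separates the two cases. Section 5 summarizes the results.

## 2 PRELIMINARIES

An instance of SCP consists of a complete graph $G=(V,E)$, a cost function $c:E\to\mathbb Q^+$ and a set $K\subseteq V$ of *terminals*. A *Steiner cycle* is a simple cycle containing $K$. In undirected graphs, a cycle has at least three vertices. The costs satisfy the *β-relaxed triangle inequality* if
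$$c(u,v)\le\beta\,(c(u,w)+c(w,v))$$
for all distinct $u,v,w$. As in [15], the problem with this restriction is denoted by $\Delta_\beta$SCP.

Edges of directed graphs are called *arcs*, and $uv$ is the arc from $u$ to $v$. A *tour* of a directed graph $H$ is any cyclic order of its vertices; it need not follow the arcs. A *step* of a tour is a pair $(u,v)$ in which $v$ comes directly after $u$. The step is *long* if $H$ has no path from $u$ to $v$ with at most two arcs.

We need the standard hitting property of expander walks. A walk $\omega$ with $L$ vertices has vertex sequence $\omega_1,\dots,\omega_L$, and walks that use different parallel edges are distinct. In a $d$-regular multigraph, every vertex is the $\ell$-th vertex of exactly $d^{L-1}$ such walks.

**Lemma 1** (see [4, 10])**.** For all $\theta,\varepsilon\in(0,1)$, there are $d$ and $L$ with the following property. For every $M$, one can construct in time polynomial in $M$ a $d$-regular multigraph on $M$ vertices such that, for any vertex sets $R_1,\dots,R_L$ of size at least $\theta M$, at most an $\varepsilon$-fraction of the walks satisfy $\omega_\ell\notin R_\ell$ for all $\ell$.

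**Proof.** Take an explicit constant-degree expander whose normalized adjacency matrix $A$ has all nontrivial eigenvalues at most $\theta/4$ in absolute value. Let $P_\ell$ be the projection onto the coordinates outside $R_\ell$. Then $\|P_\ell A\|\le\sqrt{1-\theta}+\theta/4\le1-\theta/4$. The fraction in question is thus at most $(1-\theta/4)^{L-1}$. □

## 3 HARDNESS OF $\Delta_\beta$SCP ON DIRECTED GRAPHS

Our reduction uses two hard problems at once: a gap version of 3-SAT and the following problem.

**Definition 1.** A *label cover* instance consists of a bipartite multigraph $(U\cup W,E)$, label sets $\Sigma$ and $\Sigma'$ with $|\Sigma'|\ge2$, and a map $\pi_e:\Sigma\to\Sigma'$ for every edge $e$. On each side, all vertices have the same even degree. Every element of $\Sigma'$ has at least two preimages under every $\pi_e$. A *labeling* assigns labels from $\Sigma$ to $U$ and from $\Sigma'$ to $W$. It *satisfies* an edge $e=uw$ if $\pi_e$ maps the label of $u$ to that of $w$.

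**Lemma 2** ([7, 14])**.** There is $\gamma>0$ such that, for every $\eta>0$, an instance of SAT can be transformed in polynomial time into

- a CNF formula $\psi$ with three distinct variables in each clause and five occurrences of each variable, and
- a label cover instance whose degrees and label sets depend only on $\eta$.

If the SAT instance is satisfiable, then $\psi$ is satisfiable and some labeling satisfies all edges. Otherwise, every assignment falsifies at least a $\gamma$-fraction of the clauses of $\psi$, and every labeling satisfies at most an $\eta$-fraction of the edges.

The label cover instance is the parallel repetition of the clause–variable game of $\psi$, with every edge doubled to make the degrees even.

**Theorem 1.** There are a constant $\delta>0$ and a polynomial-time reduction from SAT to directed graphs $H$ with the following properties. If the SAT instance is satisfiable, then $H$ has a Hamiltonian cycle. Otherwise, every tour of $H$ has at least $\delta|V(H)|$ long steps.

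The proof views a tour with few long steps as a flow with at most two units on every arc, whereas a Hamiltonian cycle uses at most one. The difficulty is that the spare unit defeats the usual consistency gadgets. We first use $\psi$ to force almost all of certain arcs to carry exactly two units. This leaves a fixed budget for the rest of the graph, and staying within the budget requires a good labeling.

Our encoding of label cover by bundles that are either full or empty resembles the hardness proof for fixed-cost flows in [6]. The decoding by short lists of labels is standard.

### 3.1 Tours as Flows

Fix a tour of $H$ with $J$ long steps. Replace every step between vertices at distance two by a path with two arcs, and keep the other steps. In the resulting closed walk, the occurrences of vertices that come from the tour are called *stops*. Every vertex has exactly one stop, and of any two consecutive occurrences at least one is a stop.

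Let $z(uv)$ be the number of traversals of the arc $uv$. Each traversal leaves the stop of $u$ or enters the stop of $v$. Therefore
$$0\le z(uv)\le2. \tag{1}$$
A vertex is *damaged* if it is an end of a long step. At most $2J$ vertices are damaged. At every other vertex, the inflow of $z$ equals its outflow and is at least 1.

**Ladders.** A *ladder* has vertices $x_0,x_1,x_2,x_3$ and $y_t,y'_t$ for $t=1,2,3$. Its *segment* $t$ consists of the arcs
$$x_{t-1}y_t,\quad x_ty_t,\quad y_ty'_t,\quad y'_tx_{t-1},\quad y'_tx_t .$$
A segment is the usual gadget that simulates an undirected edge. Only the *west end* $x_0$ and the *east end* $x_3$ are incident with further arcs. A ladder has an eastward Hamiltonian path from $x_0$ to $x_3$ and a westward one from $x_3$ to $x_0$.

The *current* of a ladder is $f=z(x_0y_1)-z(y'_1x_0)\in[-2,2]$. We call a gadget *intact* if neither it nor any of its attached ladders contains a damaged vertex. By flow conservation, an intact ladder takes a net flow $f$ from its west end and delivers it to its east end.

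**Lemma 3.** The current of an intact ladder belongs to $\{-2,-1,1,2\}$.

**Proof.** A *crossing* of segment $t$ is a subwalk $x\,y_t\,y'_t\,x'$ with $x\ne x'$. In every segment, $f$ is the number of eastward crossings minus the number of westward ones. Suppose that $f=0$. By (1), every segment has either no crossing or exactly two opposite ones.

In the latter case, each of the two crossings contains the stop of $y_t$ or that of $y'_t$, so each contains exactly one of them. The crossing that stops at $y_t$ must also stop at its last vertex. The other one must stop at its first vertex. These two vertices are equal, and a vertex has only one stop. Hence the crossings are consecutive and form a closed subwalk inside the segment.

Delete these closed subwalks, if present, from segments 1 and 3. The remaining closed walk still visits $y_2$ and the vertices outside the ladder, but it crosses neither of these segments. This is impossible, since no long step has an end in the ladder. □

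**The hub.** The graph $H$ contains a complete directed graph, the *hub*, which has as many vertices as the rest of $H$. Some of the other vertices are *entrances* and receive an arc from every hub vertex. Some are *exits* and send an arc to every hub vertex. If the vertices outside the hub can be partitioned into paths from entrances to exits, then $H$ is Hamiltonian.

**Junctions.** A *junction* consists of three ladder ends, joined pairwise by arcs in both directions, and one of the following.

- A *drain* is a vertex with an arc from each of the three ends and a single outgoing arc.
- A *feed* is an arc $g'g$, where $g'$ is an entrance and $g$ has an arc to each of the three ends.

Throughout the construction, only the arcs that we specify are present.

### 3.2 The Saturator

A *cell* consists of an *input* vertex $i$, an *output* vertex $o$, and a *middle* ladder with west end $u$ and east end $v$. Four further ladders are attached to it.

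| ladder | end used by the cell | current |
|---|---|---|
| lower western | its east end $p$ | $a$ |
| lower eastern | its west end $q$ | $a'$ |
| upper western | its east end $r$ | $b$ |
| upper eastern | its west end $s$ | $b'$ |

The cell has the arcs $ip,\ iq,\ pu,\ qv,\ ur,\ vs,\ ro,\ so$. In addition, exactly one arc enters $i$ and exactly one arc leaves $o$. We denote their flows by $I$ and $O$. The cell is symmetric under the exchange of west and east.

**Lemma 4.** The following statements and their mirror images hold in an intact cell.

1. If $b>0$, then $b'>0$.
2. If $a<0$, then $a'<0$.
3. If $b>0$ and $a<0$, then $I\ge2+a'-a$.

**Proof.** Let $h$ be the current of the middle ladder. Flow conservation gives
$$\begin{aligned}
z(ip)&=z(pu)-a, & z(ur)&=z(pu)-h, & z(ro)&=z(ur)+b,\\
z(iq)&=z(qv)+a', & z(vs)&=z(qv)+h, & z(so)&=z(vs)-b'.
\end{aligned}$$
By (1), we also have $I=z(ip)+z(iq)\le2$ and $O=z(ro)+z(so)\le2$. All currents are nonzero.

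Assume that $h>0$. Then $z(pu)\ge1$ and $z(vs)\ge1$.

- If $b>0$, then $z(ro)\ge1$, so $z(so)\le1$ and $b'\ge0$. Thus $b'>0$.
- If $a<0$, then $z(ip)\ge1-a\ge2$, so $z(iq)=0$ and $a'\le0$. Thus $a'\le-1$ and $I\ge1-a\ge2+a'-a$.

Assume that $h<0$. Then $z(ur)\ge1$ and $z(qv)\ge1$.

- If $b>0$, then $z(ro)\ge2$, so $z(so)=0$ and $b'\ge0$. Thus $b'>0$.
- If $a<0$, then $z(ip)\ge-a\ge1$, so $z(iq)\le1$ and $a'\le0$. Thus $a'<0$.
- If both hold, then $z(vs)\ge b'\ge1$ and $z(qv)\ge2$. Thus $I\ge-a+(2+a')$. □

Fix $\varepsilon\in(0,1)$, and let $\psi$ have $M$ occurrences of variables. Apply Lemma 1 with the parameters $\gamma/3$ and $\varepsilon/4$ to obtain $d$, $L$ and a multigraph whose vertices are the occurrences. Put $B=\lceil16L/\varepsilon\rceil$. The *saturator* consists of $L$ *stages*, each built as follows.

- Every variable has a *ring* of $5Bd^{L-1}$ cells, arranged cyclically from west to east. The upper eastern ladder of each cell is the upper western ladder of the next one.
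- The ring is divided into five intervals of equal length, called *blocks*, one for each occurrence of the variable. Consecutive cells of the same block also share their lower ladder. The two outermost lower ladders of a block are not shared, so each of them has a free end.
- A positive occurrence gives the eastern free end of its block to its clause. A negative occurrence gives the western one. The other free end is both an entrance and an exit.
- The three ends given to a clause form a junction with a feed $g'g$. These three ends and $g$ are also exits.

Divide every block into $d^{L-1}$ intervals of $B$ cells, called *bundles*. In stage $\ell$, assign the bundles bijectively to the walks, so that the bundle of $\omega$ lies in the block of $\omega_\ell$. For $\ell<L$, add an arc from the output of the $t$-th cell of this bundle to the input of the $t$-th cell of the bundle of $\omega$ in stage $\ell+1$. Every output of stage $L$ has an arc to a new exit vertex of its own.

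The $N=Bd^{L-1}M$ inputs of stage 1 are the *ports* of the saturator. Each will receive one arc from the rest of $H$.

**Lemma 5.** If $\psi$ is satisfiable, then the vertices of the saturator can be partitioned into paths that end at exits. One path starts at each port, and the others start at entrances.

**Proof.** Fix a satisfying assignment. In the rings of true variables, traverse all ladders eastward and use the arcs $iq,pu,vs,ro$. In the other rings, traverse all ladders westward and use $ip,qv,ur,so$. Use all feed arcs and all arcs leaving outputs.

A ladder is traversed towards its clause junction exactly if its literal is true. Thus at most two ladders leave the junction, while the feed and at least one ladder arrive. Connect each leaving ladder to a different arriving path. The other arriving paths end at exits.

No cycle arises. A lower ladder leads to an exit or to a middle ladder, possibly through a clause junction and one more lower ladder. A middle ladder leads through one upper ladder to an output, and from there to the next stage or to an exit. □

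**Lemma 6.** If every assignment falsifies at least a $\gamma$-fraction of the clauses of $\psi$, then every tour satisfies
$$\sum_{\text{ports}}(2-I)\le\varepsilon N+O(J),$$
where the hidden constant depends only on $\gamma$ and $\varepsilon$.

**Proof.** Call a block *spoiled* if its ring or its clause junction is not intact. There are $O(J)$ spoiled blocks. By Lemma 4(1), all upper currents in an intact ring have the same sign. Call an unspoiled block *strained* if all its lower currents have the opposite sign.

Consider stage $\ell$. Set a variable with an intact ring to true exactly if its upper currents are positive, and set the other variables arbitrarily. Take a falsified clause whose three blocks are unspoiled. Its feed supplies at most two units, so one of its three ladders carries flow towards the junction. Since the literal is false, the sign of this current is opposite to that of the upper currents in its ring. By Lemma 4(2) or its mirror image, the sign propagates through the whole block, and the block is strained.

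Thus the set $R_\ell$ of occurrences whose block in stage $\ell$ is spoiled or strained has at least $\gamma M/3$ elements.

Define the *deficit* of a bundle as the sum of $2-I$ over its cells. In a strained block, the inequalities of Lemma 4(3) telescope, so every bundle has deficit at most 1. In any unspoiled block, the total input and the total output of a bundle differ by at most 8, because only four ladders connect the bundle to its sides.

Hence, if a walk meets a strained block and no spoiled block, its bundle in stage 1 has deficit at most $1+8(L-1)\le\varepsilon B/2$. By Lemma 1, the number of the other walks is at most $\frac\varepsilon4\cdot\frac NB+O(J)$. Each of them contributes at most $2B$. Summing over all $N/B$ walks proves the lemma. □

### 3.3 Switches and Filters

For the rest of the construction, the *load* of a ladder is its current plus 2. A ladder is *active* if its current is positive. An intact ladder has load 3 or 4 if it is active, and load 0 or 1 otherwise.

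A *switch* is a junction of one *trunk* ladder and two *branch* ladders. There are two kinds. A *split* joins the east end of the trunk to the west ends of the branches and has a drain. A *merge* joins the east ends of the branches to the west end of the trunk and has a feed. Let $\lambda$ be the flow on the arc leaving the drain, or on the feed arc.

**Lemma 7.** In an intact switch, at most one branch is active, and the trunk is active exactly if a branch is. The total load of the branches equals the load of the trunk plus $2-\lambda$.

**Proof.** Let $f_0$ be the current of the trunk and $f_1,f_2$ those of the branches. For both kinds of switch, $f_0=f_1+f_2+\lambda$ with $\lambda\in\{1,2\}$. This gives the claim on loads.

Two active branches would give $f_0\ge3$. One active branch gives $f_0\ge0$, and no active branch gives $f_0\le0$. Lemma 3 excludes $f_0=0$. □

A *coupler* joins the east ends $p_1,p_2$ of two ladders to the west ends $q_1,q_2$ of two other ladders. It consists of the directed cycle $p_1q_1p_2q_2p_1$.

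**Lemma 8.** In an intact coupler, the western and the eastern pair of ladders have the same total load and the same number of active ladders. If one western ladder is active, then the other has positive load.

**Proof.** Both pairs have the same sum of currents. This sum is at least 2 if both ladders of a pair are active, at most $-2$ if neither is, and between $-1$ and $1$ otherwise. This proves the first claim.

For the second claim, suppose by symmetry that the ladder at $p_1$ is active and the ladder at $p_2$ has current $-2$. Then $z(q_1p_2)=2$ and $z(p_2q_2)=0$. The ladder at $q_2$ has nonzero current, so $z(q_2p_1)\ge1$. Conservation at $p_1$ and (1) now give $z(p_1q_1)=2$. But then the ladder at $q_1$ has current 0, contrary to Lemma 3. □

A *filter* of even width $D$ is an array of ladders with $D$ rows and with columns $0,\dots,24$ from west to east. It is specified by perfect matchings $\mu_1,\dots,\mu_{24}$ of the rows. For every pair in $\mu_t$, a coupler joins the two ladders of these rows in column $t-1$ to those in column $t$.

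By Lemma 8, all columns of an intact filter have the same number $j$ of active ladders and the same total load $F$. Clearly, $F\ge3j$. We show that a sparsely used filter needs twice as much load. Put $\rho=2^{-42}$.

**Lemma 9.** For every even $D$, the matchings can be chosen so that, whenever the filter is intact and $j\le\rho D$, we have $F\ge6j$.

**Proof.** Suppose that $j\le\rho D$ and $F<6j$. Then $1\le F\le2^{-39}D$. Place $F$ pebbles on the rows according to the loads in column 0. Since couplers preserve the total load, the loads in column $t$ arise by letting each pebble either stay or move to its partner row under $\mu_t$.

Before this move, each of the $j$ active rows is matched to an occupied row, by Lemma 8. Thus, in every round $t$,

$(*)$ at least $s=\lceil F/12\rceil$ pairs of $\mu_t$ consist of two occupied rows.

A *script* consists of an initial multiset of $F$ pebble positions and a decision "stay" or "move" for every pebble and round. The number of scripts is at most
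$$\binom{D+F-1}{F}2^{24F}\le(6D/F)^F\,2^{24F}.$$

Choose the matchings independently and uniformly at random, and fix a script. The rows occupied before round $t$ depend only on the earlier matchings. Any $s$ given pairs all belong to $\mu_t$ with probability at most $(2/D)^s$. Among the occupied rows, there are at most $(3F^2/(2s))^s$ ways to choose $s$ pairs. Conditioned on the earlier rounds, $(*)$ therefore has probability at most
$$\left(\frac{3F^2}{sD}\right)^s\le\left(\frac{36F}{D}\right)^{F/12}.$$
The probability that some script with $F$ pebbles satisfies $(*)$ in all 24 rounds is at most
$$\left(\frac{6D}{F}\cdot2^{24}\cdot\frac{36^2F^2}{D^2}\right)^F\le\left(\frac{2^{37}F}{D}\right)^F\le4^{-F}.$$
Since $\sum_{F\ge1}4^{-F}<1$, some choice of matchings admits no such script. □

We only need filters of two constant widths, so their matchings can be built into the reduction.

### 3.4 The Reduction

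**Proof of Theorem 1.** Apply Lemma 2 with $\eta=\rho^2/12$, and put $\varepsilon=1/(4|\Sigma|)$. This fixes $d$, $L$ and $B$. From now on, all hidden constants are absolute.

Replacing $\psi$ or the label cover instance by disjoint copies preserves the properties in Lemma 2. Take $(|\Sigma|-1)|E|$ copies of $\psi$ and $Bd^{L-1}M$ copies of the label cover instance, where $|E|$ and $M$ refer to the original instances. If $m$ denotes the new number of edges, then the saturator of the new formula has
$$N=(|\Sigma|-1)\,m$$
ports.

*Construction.* For every vertex $v\in U\cup W$ and each of its possible labels $\alpha$, create a filter $\Phi(v,\alpha)$ as in Lemma 9. Its rows are indexed by the edges at $v$.

We connect the filters by binary trees of switches. In such a tree, every ladder other than the root and the leaves is the trunk of one switch and a branch of another. For every edge $e=uw$ with $u\in U$, we add the following trees.

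1. A tree of splits. Its root is a new ladder whose west end is an entrance. Its leaves are the first ladders in row $e$ of the filters $\Phi(u,\alpha)$, $\alpha\in\Sigma$.
2. For each $\alpha'\in\Sigma'$, a tree of merges. Its leaves are the last ladders in row $e$ of the filters $\Phi(u,\alpha)$ with $\pi_e(\alpha)=\alpha'$. Its root is the first ladder in row $e$ of $\Phi(w,\alpha')$.
3. A tree of merges. Its leaves are the last ladders in row $e$ of the filters $\Phi(w,\alpha')$, $\alpha'\in\Sigma'$. Its root is a new ladder whose east end is an exit.

There are exactly $N$ splits. Lead the outgoing arcs of their drains bijectively to the ports of the saturator, and add the hub. The resulting graph $H$ has $O(m)$ vertices and is constructed in polynomial time.

*The satisfiable case.* Take a labeling that satisfies all edges. Traverse the ladders of $\Phi(v,\alpha)$ eastward if $\alpha$ is the label of $v$, and westward otherwise. In a coupler, use the arcs $p_1q_1,p_2q_2$ in the first case and $q_1p_2,q_2p_1$ in the second.

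Every tree has at most one eastward leaf. Traverse a trunk eastward exactly if one of its branches is eastward. For the trees of type 2, this agrees with the direction of the root because $e$ is satisfied. The roots of types 1 and 3 are eastward.

In each switch, connect the trunk with a branch of the same direction. The remaining branch is westward. In a split, let it continue through the drain to its port. In a merge, let it be entered from the feed.

Each of the resulting paths moves only eastward or only westward, so no cycle is formed. Together with the paths of Lemma 5, we obtain a partition of the vertices outside the hub into paths from entrances to exits. Hence $H$ is Hamiltonian.

*The unsatisfiable case.* Fix a tour with $J$ long steps. Call $u\in U$ *sound* if its filters and the trees of type 1 of its edges are intact. Define sound vertices of $W$ in the same way, using the trees of type 3. An edge is *sound* if both its ends are sound and its trees of type 2 are intact. All but $O(J)$ vertices and edges are sound. The gadgets of any one vertex or edge have bounded size, so the unsound ones contribute only $O(J)$ to each sum below.

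Consider a sound $u\in U$. Outside its ladder, the west end of a root of type 1 has only incoming arcs. The current of this root is therefore nonnegative, and the root is active by Lemma 3. By Lemma 7, exactly one leaf of its tree is active. Similarly, at a sound $w\in W$, every tree of type 3 has at most one active leaf. Consequently, every sound vertex $v$ satisfies
$$\sum_\alpha j(\Phi(v,\alpha))\le\deg v,\qquad\text{with equality if }v\in U. \tag{2}$$
Call a label $\alpha$ of a sound vertex $v$, and its filter, *heavy* if $j(\Phi(v,\alpha))>\rho\deg v$, and *light* otherwise. By (2), a vertex has at most $1/\rho$ heavy labels.

A *token* is a pair $(e,\alpha)$ such that $e=uw$ is sound and the last ladder in row $e$ of $\Phi(u,\alpha)$ is active. By (2), there are at least $m-O(J)$ tokens. By Lemma 7, a token makes the first ladder in row $e$ of $\Phi(w,\pi_e(\alpha))$ active, and distinct tokens give distinct ladders. Thus, on each of the sides $U$ and $W$, the filters of the sound vertices satisfy
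$$\sum j\ge m-O(J). \tag{3}$$

Next we bound the load. Every root of type 1 has load at most 4. An intact split increases the load by $2-\lambda$, where $\lambda$ is the flow $I$ into its port. By Lemma 6, the filters of the sound vertices of $U$ satisfy
$$\sum F\le4m+\varepsilon N+O(J)\le\tfrac{17}4m+O(J). \tag{4}$$
In an intact merge, the load of the trunk is at most the total load of the branches. Hence (4) also holds on the side $W$.

Every intact filter has $F\ge3j$, and every light one has $F\ge6j$ by Lemma 9. On each side, (3) and (4) now give
$$\sum_{\text{light}}j\le\tfrac13\Big(\sum F-3\sum j\Big)\le\tfrac5{12}m+O(J).$$
So there are at least $m/6-O(J)$ tokens $(uw,\alpha)$ for which $\alpha$ is heavy at $u$ and $\pi_{uw}(\alpha)$ is heavy at $w$.

Give every vertex that has a heavy label one of its heavy labels, uniformly and independently. Label the other vertices arbitrarily. For each token just counted, $u$ receives $\alpha$ and $w$ receives $\pi_{uw}(\alpha)$ with probability at least $\rho^2$. For different tokens of the same edge, these events are disjoint. Since no labeling satisfies more than $\eta m$ edges,
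$$\rho^2\left(\frac m6-O(J)\right)\le\eta m=\frac{\rho^2m}{12}.$$
Therefore $J=\Omega(m)=\Omega(|V(H)|)$. □

**Corollary 1.** Let δ be the constant of Theorem 1. For every rational $\beta\ge1$, it is *NP*-hard to approximate directed $\Delta_\beta$SCP within $1+\delta\beta^2$. This holds even if $K=V$ and all costs belong to $\{1,\,2\beta,\,2\beta^2+\beta\}$.

**Proof.** Let $K=V=V(H)$ and $n=|V|$. Set $c(u,v)$ to $1$, $2\beta$ or $2\beta^2+\beta$ according to whether the distance from $u$ to $v$ in $H$ is one, two or larger.

For distinct $u,v,w$, we always have $\beta(c(u,w)+c(w,v))\ge2\beta$. If the distance from $u$ to $v$ exceeds two, then $uw$ and $wv$ are not both arcs, and this expression is at least $\beta(1+2\beta)$. So the β-relaxed triangle inequality holds.

In the satisfiable case, the optimum is $n$. Otherwise, it is at least $n+\delta n(2\beta^2+\beta-1)>(1+\delta\beta^2)n$. □

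**Corollary 2.** Let $\beta\ge1$ be rational. Unless $P=NP$, no polynomial-time algorithm for directed $\Delta_\beta$SCP always finds a cycle that misses at most a $\delta/4$-fraction of the terminals and costs at most $\delta\beta^2$ times the optimum.

**Proof.** Use the same instances. In the satisfiable case, the algorithm returns a cycle of cost at most $\delta\beta^2n$.

In the other case, consider any cycle that misses at most $\delta n/4$ vertices. Inserting these vertices gives a tour with at most $\delta n/2$ new steps. By Theorem 1, the cycle had at least $\delta n/2$ long steps, so it costs more than $\delta\beta^2n$. □

## 4 APPROXIMATING $\Delta_\beta$SCP ON UNDIRECTED GRAPHS

To see that the directions of the edges cause the quadratic bound, we need a linear ratio for undirected SCP. The method of Bender and Chekuri [5] provides one when it is combined with a Steiner version of its first step. The argument only assembles known results, and we do not optimize the constant.

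**Theorem 2.** For every $\beta\ge1$, undirected $\Delta_\beta$SCP is approximable within $8\beta$.

**Proof.** We may assume that $|K|\ge2$, by trying every choice of additional terminals if necessary. Fleischer, Jain and Williamson [8] give a 2-approximation for the cheapest subgraph that meets pairwise vertex-connectivity requirements from $\{0,1,2\}$. Require two internally disjoint paths between any two terminals. An optimal Steiner cycle $OPT$ meets these requirements, so we obtain a subgraph of cost at most $2c(OPT)$.

Let $S$ be a maximal 2-connected subgraph of it that contains two of the terminals. A terminal outside $S$ would be separated from one of these two by a cut vertex. Hence $S$ contains $K$.

The square of $S$ has a Hamiltonian cycle $C$ by Fleischner's theorem [9], and $C$ can be found in polynomial time [1]. Expand $C$ into a closed walk in $S$ as in Section 3.1. Every traversal of an edge enters or leaves the stop of one of its two ends, so each edge is traversed at most four times. Thus $c(C)\le4\beta\,c(S)\le8\beta\,c(OPT)$. □

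## 5 CONCLUSION

We have shown that, unless $P=NP$, the best approximation ratios for directed and undirected $\Delta_\beta$SCP have different orders of growth in β. Table 1 gives an overview.

Two questions remain. Can directed $\Delta_\beta$SCP be approximated within $O(\beta^2)$, or even within $\beta^2+\beta$? And what is the order of growth when the number of terminals is constant and β is a part of the input? Our reduction does not address the second question, because it needs a terminal inside every ladder.

| graph | lower bound | upper bound |
|---|---|---|
| undirected | $1+\Omega(\beta)$ [5] | $\beta^2+\beta$ [15] and $8\beta$ (Theorem 2) |
| directed | $1+\Omega(\beta^2)$ (Corollary 1) | not studied here |

Table 1. Approximability of $\Delta_\beta$SCP when the number of terminals is a part of the input. The lower bounds assume $P\ne NP$.
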